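# Exact Recovery in the Data Block Model with Bounded Quantum Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Chernoff–TV divergence of Asadi, Davoodi, Javadi, and Parvaresh (2026) locates the exact recovery threshold of the Data Block Model once the law of the vertex data is fixed. We determine how far this threshold can be improved when the data come from measurements that we may choose or postpone. Each of the $n$ vertices carries a pure quantum state determined by its community. The states are processed before the graph is seen, and only a classical record and $n^\kappa$ qubits are kept. For states with squared overlap $n^{-\alpha}$, the threshold is the maximum of a weighted Chernoff–TV divergence over the pentagon $0\le\xi,\zeta\le\alpha$, $\xi+\zeta\le\alpha+\kappa$. We prove a strong converse against arbitrary joint processing of the states, for any number $k$ of communities and arbitrary additional classical data. A polynomial-time algorithm matches it whenever the overlaps are at most $1/k$. For two symmetric communities, the known thresholds for noisy labels and for erased labels are the two ends of this trade-off: the first is optimal without quantum memory, and the second with unlimited memory.

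## 1 Introduction

### 1.1 Motivation and Context

In the stochastic block model (SBM) with logarithmic degrees, exact recovery is governed by the Chernoff–Hellinger (CH) divergence (Abbe and Sandon, 2015). The Data Block Model (DBM) of Asadi, Abbe, and Verdú (2017) adds a data file at each vertex. Asadi et al. (2026) showed that its threshold is given by their Chernoff–TV divergence.

Two of their examples are our starting point. Take two balanced communities with edge probabilities $a\log n/n$ within and $b\log n/n$ across, and put

$$h(\lambda)=\frac{a+b}{2}-\sqrt{ab}\,\cosh\Big(\big(\lambda-\tfrac12\big)\log\frac ab\Big).$$

If each label is flipped with probability $n^{-\alpha}$, or instead erased with probability $n^{-\alpha}$, the thresholds are respectively

$$\max_{\lambda\in[0,1]}\,[h(\lambda)+\lambda\alpha]>1\qquad\text{and}\qquad\max_{\lambda\in[0,1]}\,[h(\lambda)+\alpha]>1.\tag{1}$$

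These conditions are sharp for the given data, so any improvement must come from how the data are acquired. Suppose that each label is carried by one of two quantum states with squared overlap $n^{-\alpha}$. Light pulses of opposite phase and mean photon number $\frac\alpha4\log n$ are an example. The minimum-error measurement of Helstrom (1976) misreads each label with probability $n^{-\alpha+o(1)}$, which gives the first condition in (1).

There are two ways one might do better. One can measure all $n$ states jointly, producing dependent data outside the DBM. One can also keep some quantum information until the graph is known. We show that the best possible threshold with $n^\kappa$ stored qubits is

$$\max_{\lambda\in[0,1]}\,\big[h(\lambda)+\lambda\alpha+(1-\lambda)\min\{\kappa,\alpha\}\big]>1.\tag{2}$$

Thus joint measurement alone gains nothing. Memory moves the threshold continuously from the noisy-label condition to the erased-label condition, and no further.

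The main difficulty is the converse. The usual argument reveals most labels and leaves many independent one-vertex tests. After joint processing these tests are dependent, so a large expected number of errors no longer implies that an error is likely.

### 1.2 Further Related Work

The two-community threshold is due to Abbe, Bandeira, and Hall (2016) and Mossel, Neeman, and Sly (2016). The conditions in (1) were first obtained by Saad and Nosratinia (2018), and general attribute laws were studied by Dreveton, Fernandes, and Figueiredo (2023). Gadde et al. (2016) and Basu et al. (2026) consider exact recovery under budgets on label queries and neighborhood queries. In all these works the observations are classical.

Discrimination of quantum states with information that arrives after the measurement was studied by Ballester, Wehner, and Winter (2008). It also underlies the bounded-quantum-storage model of Damgård et al. (2005) and the guessing bounds of Tomamichel et al. (2013). There the late information is typically a choice of bases. Here it already determines all but $o(n)$ labels, and the answer depends on its large deviations. We know of no earlier threshold for this setting.

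Our algorithm combines known tools: state separation (Chefles and Barnett, 1998), the receiver of Kennedy (1973), and CountSketch (Charikar, Chen, and Farach-Colton, 2002), applied recursively in the spirit of Ahle et al. (2020). The principle that a random quantum compression preserves a small subspace named only later appears in Sen (2018) and Hayden and Penington (2020). The converse uses edge isoperimetry in the hypercube and a weighted form of Maurey's sampling argument (Pisier, 1981).

### 1.3 Our Contributions

1. We prove a strong converse for every memory size, against arbitrary joint processing. It allows any number of communities, any pure states, and any classical data channel.
2. We give a polynomial-time algorithm that matches the converse when the overlaps are at most $1/k$.
3. We deduce that, in this case, no joint measurement improves on the Chernoff–TV threshold of the best one-vertex measurement. For two symmetric communities we find the exact exponent of the memory needed between the two thresholds in (1).
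4. We show by example that the overlap assumption cannot simply be dropped from the achievability theorem.

### 1.4 Paper Organization

Section 2 defines the model, and Section 3 recalls the classical threshold and some tools. Section 4 states the results, describes the algorithm, and proves sufficiency and then the converse. Section 5 concludes.

### 1.5 Notation

We write $[k]=\{1,\dots,k\}$. Logarithms are natural unless a base is shown. The adjoint of $K$ is $K^*$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, and $\|\cdot\|_F$ is the Frobenius norm. For $x\in\{0,1\}^N$, the string $x^v$ is $x$ with coordinate $v$ flipped.

## 2 Models and Definitions

Fix $k\ge2$, a prior $P=(p_1,\dots,p_k)$ with positive entries, and a symmetric matrix $\mathbf Q$ with positive entries and distinct columns.

**Definition 2.1 (DBM with quantum files).** The labels $X_1,\dots,X_n$ are i.i.d. with law $P$. Given the labels, the following are generated independently.

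- Each pair $\{v,v'\}$ is an edge of $G_n$ with probability $Q_{X_vX_{v'}}\log n/n$.
- Each vertex $v$ has a classical file $U_v\sim P_{U|X}(\cdot|X_v)$ in a finite alphabet $\mathcal U$.
- Each vertex $v$ has a quantum file in the state $\psi_{X_v}$, where $\psi_1,\dots,\psi_k\in\mathbb C^k$ are unit vectors.

The alphabet, the channel, and the states are known and may depend arbitrarily on $n$. We put

$$\alpha_{s,t}=\min\big\{2,\,-\log_n|\langle\psi_s,\psi_t\rangle|^2\big\}.$$

The cap at $2$ only serves to keep this number finite.

**Definition 2.2 (Strategies).** A *strategy with $m$ qubits* has two parts.

- The *encoder* is a finite family of operators $K_y:(\mathbb C^k)^{\otimes n}\to\mathbb C^{2^m}$ with $\sum_yK_y^*K_y=I$. On input $\psi_x=\bigotimes_v\psi_{x_v}$, it produces the record $Y=y$ with probability $\|K_y\psi_x\|^2$ and stores the normalized vector $K_y\psi_x$.
- The *decoder* sees $(Y,G_n,U^n)$ and measures the stored state. Its measurement is a family of positive semidefinite operators $(M_{\hat x})_{\hat x\in[k]^n}$ summing to $I$, which may depend on what it has seen.

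The strategy *succeeds* if its output equals $X^n$ up to a permutation of $[k]$. Exact recovery is *solvable* if some sequence of strategies succeeds with probability $1-o(1)$.

Randomized encoders and general quantum instruments are covered, since their random choices and Kraus indices can be added to the record. Neither the length of the record nor the workspace is limited. The encoder does not see $(G_n,U^n)$.

## 3 Preliminaries

Put $\mu_{sr}=p_rQ_{rs}$ and $\boldsymbol\mu_s=(\mu_{sr})_{r\in[k]}$. Let $\mathcal P_s$ be the product Poisson law with mean $\boldsymbol\mu_s\log n$. Then

$$\sum_{\mathbf d}\mathcal P_s(\mathbf d)^\lambda\mathcal P_t(\mathbf d)^{1-\lambda}=n^{-h_{s,t}(\lambda)},\qquad h_{s,t}(\lambda)=\sum_r\big[\lambda\mu_{sr}+(1-\lambda)\mu_{tr}-\mu_{sr}^\lambda\mu_{tr}^{1-\lambda}\big].$$

The CH-divergence of communities $s$ and $t$ is $\max_{\lambda\in[0,1]}h_{s,t}(\lambda)$.

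**Definition 3.1 (Chernoff–TV divergence; Asadi et al., 2026).** For measures $R,S$ on $\mathcal U$,

$$D_{\rm CT}(\mathcal P_s,R\,\|\,\mathcal P_t,S)=-\log\sum_{u\in\mathcal U}\min_{\lambda\in[0,1]}R(u)^\lambda S(u)^{1-\lambda}n^{-h_{s,t}(\lambda)}.$$

We allow $R$ and $S$ to be unnormalized. Without quantum files, the threshold of Asadi et al. (2026, Theorems 4.4 and 4.5) compares $\min_{s\ne t}D_{s,t}$ with $1$, where

$$D_{s,t}=\liminf_{n\to\infty}\frac1{\log n}D_{\rm CT}\big(\mathcal P_s,P_{U|X}(\cdot|s)\,\|\,\mathcal P_t,P_{U|X}(\cdot|t)\big).$$

Our proofs do not rely on those theorems. They use the following classical inequality.

**Lemma 3.2 (Edge isoperimetry; Harper, 1964; Hart, 1976).** A nonempty set $S\subseteq\{0,1\}^N$ spans at most $\frac12|S|\log_2|S|$ edges of the hypercube.

We also use two elementary facts. If two families of vectors have the same inner products, an isometry between their spans maps one to the other. The trace distance between two pure states is at most the Euclidean distance between their unit vectors, and it bounds the change in the probability of any later event.

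## 4 Main theoretical results

### 4.1 Weighted Chernoff–TV divergence

**Definition 4.1.** For $s\ne t$ and real $\xi,\zeta$, let

$$J_{s,t}(\xi,\zeta)=\frac1{\log n}D_{\rm CT}\big(\mathcal P_s,\,n^{-\xi}P_{U|X}(\cdot|s)\,\big\|\,\mathcal P_t,\,n^{-\zeta}P_{U|X}(\cdot|t)\big).$$

For $\alpha,\kappa\ge0$, let

$$\mathcal R(\alpha,\kappa)=\{(\xi,\zeta):\ 0\le\xi\le\alpha,\ \ 0\le\zeta\le\alpha,\ \ \xi+\zeta\le\alpha+\kappa\}.$$

One may read $J_{s,t}(\xi,\zeta)$ as the error exponent contributed by an extra symbol that has probability $n^{-\xi}$ in community $s$ and $n^{-\zeta}$ in community $t$.

**Proposition 4.2.** The function $J=J_{s,t}$ has the following properties.

1. It is nondecreasing in each argument, and $J(\xi+\tau,\zeta+\tau)=J(\xi,\zeta)+\tau$. Hence it is either identically $+\infty$ or $1$-Lipschitz in the maximum norm.
2. $J(\xi,\zeta)\ge\max\{\xi,\zeta\}$.
3. For all $\xi,\zeta\ge0$,
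$$J(\xi,\zeta)+\min\{\kappa,\alpha-\xi-\zeta\}\le\max_{\mathcal R(\alpha,\kappa)}J.$$

*Proof.* Part 1 is immediate from the definition. Part 2 follows by taking $\lambda=1$, or $\lambda=0$, for every $u$.

For part 3, let $\tau=\min\{\kappa,\alpha-\xi-\zeta\}$. Both coordinates of $(\xi+\tau,\zeta+\tau)$ are at most $\alpha$, and their sum is at most $\alpha+\kappa$. Replacing any negative coordinate by $0$ gives a point of $\mathcal R(\alpha,\kappa)$ and does not decrease $J$. Now apply part 1. ∎

### 4.2 Exact recovery threshold with bounded memory

For fixed $\kappa\ge0$, define

$$D^\kappa_{s,t}=\liminf_{n\to\infty}\ \max_{\mathcal R(\alpha_{s,t},\kappa)}J_{s,t}.$$

**Theorem 4.3 (Achievability).** Suppose that $|\langle\psi_s,\psi_t\rangle|\le1/k$ and $D^\kappa_{s,t}>1$ for all $s\ne t$. Then exact recovery is solvable with at most $n^\kappa$ qubits, in quantum time polynomial in $n$ and $|\mathcal U|$. For $\kappa=0$, it suffices to apply the same measurement to each file separately and store no qubits.

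The degree of the polynomial depends on the margin $\min_{s\ne t}D^\kappa_{s,t}-1$. The overlap assumption holds for large $n$ whenever every $\alpha_{s,t}$ is bounded away from zero.

**Theorem 4.4 (Converse).** Let the states be arbitrary, and fix $s\ne t$ and $\varepsilon>0$. Along any sequence of $n$ on which

$$\max_{\mathcal R(\alpha_{s,t},\kappa)}J_{s,t}\le1-\varepsilon,$$

every strategy with at most $n^{\kappa+\varepsilon/4}$ qubits succeeds with probability $o(1)$. In particular, if $D^\kappa_{s,t}<1$ for some $s\ne t$, exact recovery is not solvable with $n^{\kappa+o(1)}$ qubits.

The proofs are in Subsections 4.4 and 4.5.

**Remark (Reduction to the DBM threshold).** If $\alpha_{s,t}\to0$, the pentagon shrinks to the origin and $D^\kappa_{s,t}=D_{s,t}$ for every $\kappa$.

**Corollary 4.5 (No memory and unlimited memory).** Suppose the overlaps are at most $1/k$ and the exponents $\alpha_{s,t}$ do not depend on $n$.

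1. With $n^{o(1)}$ qubits, the threshold quantity for the pair $s,t$ is $\liminf_n\max_{0\le\xi\le\alpha_{s,t}}J_{s,t}(\xi,\alpha_{s,t}-\xi)$. It is attained by separate measurements, which produce an ordinary DBM.
2. With unlimited memory, the threshold quantity is $D_{s,t}+\alpha_{s,t}$.

*Proof.* Part 1 is the case $\kappa=0$, by monotonicity of $J_{s,t}$. For part 2 take $\kappa=2$. All files then fit in the memory, and the pentagon is the square $[0,\alpha_{s,t}]^2$. The maximum over it is $J_{s,t}(0,0)+\alpha_{s,t}$. ∎

**Corollary 4.6 (Quantum files only).** If the classical files are uninformative and $\alpha=\alpha_{s,t}$ is fixed, then

$$D^\kappa_{s,t}=\max_{\lambda\in[0,1]}\Big[h_{s,t}(\lambda)+\max\{\lambda,1-\lambda\}\,\alpha+\min\{\lambda,1-\lambda\}\min\{\kappa,\alpha\}\Big].$$

*Proof.* Here $J_{s,t}(\xi,\zeta)=\max_\lambda[h_{s,t}(\lambda)+\lambda\xi+(1-\lambda)\zeta]$. For fixed $\lambda$, the bracket is maximized over the pentagon at $(\alpha,\min\{\kappa,\alpha\})$ or at its mirror image. ∎

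**Example 4.7 (From noisy labels to erased labels).** For two symmetric communities, Corollary 4.6 gives (2). The cases $\kappa=0$ and $\kappa\ge\alpha$ reproduce the formulas of Examples 4.9 and 4.8 of Asadi et al. (2026). When $D^0_{1,2}<1<D^\alpha_{1,2}$, the least memory that permits exact recovery is $n^{\kappa^\star+o(1)}$ qubits, where

$$\kappa^\star=\inf_{0\le\lambda<1}\frac{1-h(\lambda)-\lambda\alpha}{1-\lambda}.$$

For $a=9$, $b=4$, and $\alpha=3/4$, the CH-divergence is $1/2$. Without memory, the best measurement raises it to $D^0_{1,2}\approx0.946$, which is not enough. Unlimited memory gives $5/4$. The transition occurs at $\kappa^\star\approx0.163$.

### 4.3 Two-Stage Algorithm for Exact Recovery

The first stage measures each file partially, leaving at most two candidate labels and one qubit. It cannot know which of these qubits will matter. It therefore stores a short sketch, from which all of them can be restored once most labels are known.

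**Lemma 4.8 (Sketching a product state).** Let $\ell,L\ge1$ be integers, and let $\Delta\ge\max\{2\ell,(\ell+1)^L\}$ be a power of two. There is a randomized encoder from $\ell$ qubits to a classical record and $\log_2\Delta$ qubits with the following property. Given a description of a product state $\chi$, a decoder restores any product input $\phi$ that differs from $\chi$ in at most $L$ factors, with error at most

$$2(\ell+1)^L\sqrt{\ell/\Delta}$$

in trace distance. The encoder does not depend on $\chi$. Both procedures run in time polynomial in $\Delta$.

*Proof.* Start with a register $\mathbb C^\Delta$ in a fixed basis state, and absorb the qubits one at a time. At each step, index the basis of $\mathbb C^\Delta\otimes\mathbb C^2$ by bit strings $z$. Draw fresh independent uniform signs $\epsilon(z)$ and values $g(z)\in[\Delta]$. Apply $|z\rangle\mapsto\epsilon(z)|z\rangle|g(z)\rangle$, and measure the first factor in the Hadamard basis. The outcome $y$ acts as $(2\Delta)^{-1/2}S$, where

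$$S=\sum_z(-1)^{y\cdot z}\epsilon(z)\,|g(z)\rangle\langle z|.$$

Fix $y$ and take expectations over $\epsilon$ and $g$ only. For any vectors $u,u'$, we have $\mathbb E\langle Su,Su'\rangle=\langle u,u'\rangle$ and

$$\operatorname{Var}\langle Su,Su'\rangle=\frac1\Delta\sum_{z<z'}|\bar u_zu'_{z'}+\bar u_{z'}u'_z|^2\le\frac2\Delta\|u\|^2\|u'\|^2.\tag{3}$$

Now fix a whole outcome sequence $\mathbf y$. It acts as $(2\Delta)^{-\ell/2}T_{\mathbf y}$, where $T_{\mathbf y}$ maps a product of unit vectors $\eta=\eta_1\otimes\dots\otimes\eta_\ell$ to $u_\ell$ through the recursion $u_i=S_i(u_{i-1}\otimes\eta_i)$. By (3), $\mathbb E\|u_i\|^4\le(1+2/\Delta)^i$. For a second such product $\eta'$, the law of total variance and Cauchy–Schwarz give

$$\operatorname{Var}\langle u_i,u_i'\rangle\le\operatorname{Var}\langle u_{i-1},u'_{i-1}\rangle+\frac2\Delta\Big(1+\frac2\Delta\Big)^{i-1}.$$

Hence $\langle T_{\mathbf y}\eta,T_{\mathbf y}\eta'\rangle$ has mean $\langle\eta,\eta'\rangle$ and variance at most $(1+2/\Delta)^\ell-1\le4\ell/\Delta$.

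Complete each factor $\chi_i$ to an orthonormal basis $\{\chi_i,\chi_i^\perp\}$. Let $\mathcal S$ be the span of the products with at most $L$ factors $\chi_i^\perp$. These products are orthonormal, their number is $M\le(\ell+1)^L$, and $\phi\in\mathcal S$. The restriction $A_{\mathbf y}$ of $T_{\mathbf y}$ to $\mathcal S$ therefore satisfies

$$\mathbb E\|A_{\mathbf y}^*A_{\mathbf y}-I\|_F^2\le4\ell M^2/\Delta.$$

Write $A_{\mathbf y}=V_{\mathbf y}|A_{\mathbf y}|$, where $V_{\mathbf y}:\mathcal S\to\mathbb C^\Delta$ is an isometry. The decoder undoes $V_{\mathbf y}$. For fixed signs and hash values, its output is the second marginal of the unit vector

$$(2\Delta)^{-\ell/2}\sum_{\mathbf y}|\mathbf y\rangle\otimes|A_{\mathbf y}|\phi.$$

Since $\||A|-I\|\le\|A^*A-I\|_F$, the expected squared distance from this vector to $(2\Delta)^{-\ell/2}\sum_{\mathbf y}|\mathbf y\rangle\otimes\phi$ is at most $4\ell M^2/\Delta$. This proves the error bound.

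For the observed $\mathbf y$, the recursion computes the $\Delta\times M$ matrix $A_{\mathbf y}$ in polynomial time. Undoing $V_{\mathbf y}$ takes a unitary of dimension $\Delta$, a reversible conversion of an index in $[M]$ to a bit string, and $\ell$ one-qubit rotations. ∎

We now choose the parameters. Under the assumptions of Theorem 4.3, put $\alpha'=\alpha_{s,t}-2\log_nk\ge0$ for each pair $s<t$. By Proposition 4.2(1), there is a fixed $\varepsilon>0$ such that, for all large $n$, each pair has a point

$$(\xi,\zeta)\in\mathcal R(\alpha',\kappa),\qquad\xi+\zeta\ge\alpha',\qquad J_{s,t}(\xi,\zeta)\ge1+\varepsilon.$$

Such a point can be found by grid search. Define

$$\tau_{st}=\tau_{ts}=\xi+\zeta-\alpha'\in[0,\kappa],\qquad w_{st}=\frac{n^{\tau_{st}-\xi}}k,\qquad w_{ts}=\frac{n^{\tau_{st}-\zeta}}k.$$

Both weights are at most $1/k$, because $\xi,\zeta\le\alpha'$. Their product is $n^{\tau_{st}-\alpha_{s,t}}$. So there are unit vectors $\phi_{st},\phi_{ts}\in\mathbb C^2$ with

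$$\sqrt{w_{st}w_{ts}}\,\langle\phi_{st},\phi_{ts}\rangle=\langle\psi_s,\psi_t\rangle,\qquad|\langle\phi_{st},\phi_{ts}\rangle|^2\le n^{-\tau_{st}}.\tag{4}$$

Put $w_{ss}=1-\sum_{t\ne s}w_{st}\ge1/k$ and $\phi_{ss}=|0\rangle$. Take orthonormal vectors $|O\rangle$ indexed by the subsets $O\subseteq[k]$ of size one or two. By (4), the map

$$\psi_s\longmapsto\sum_{t\in[k]}\sqrt{w_{st}}\;|\{s,t\}\rangle\otimes\phi_{st}\tag{5}$$

preserves inner products, so it extends to an isometry. Finally, let $L=\lceil2/\varepsilon\rceil$ and $\gamma=(\log n)^{-1/2}$, and let $\Delta$ be the least power of two with $\Delta\ge n^{2L+4}$.

**Exact Recovery Algorithm with Bounded Memory**

*Stage 1: before $(G_n,U^n)$ is seen.*

1. **Partial measurement.** Apply (5) to each file and measure the first factor. This gives a list $O_v\ni X_v$ of size at most two and a residual qubit.
2. **Storage.** Assign the vertices independently and uniformly to $\lfloor n^\kappa/\log_2\Delta\rfloor$ blocks. Encode the residual qubits of each block by Lemma 4.8.

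*Stage 2: after $(G_n,U^n)$ is seen.*

3. **Initial estimate.** Declare each vertex with $O_v=\{s\}$ a *seed* with probability $\gamma/w_{ss}$. For each non-seed $v$, count its seed neighbors of each label and divide by $\gamma\log n$. Let $\sigma(v)$ be the index of the nearest $\boldsymbol\mu_s$.
4. **Provisional labels.** If $O_v=\{s\}$, set $\tilde X_v=s$. Otherwise, let $d_r(v)$ count the non-seed neighbors $v'$ with $\sigma(v')=r$. Writing $O_v=\{s,t\}$, set $\tilde X_v$ to $s$ or $t$ according to which of
$$w_{st}P_{U|X}(U_v|s)\,\mathcal P_s(\mathbf d(v)),\qquad w_{ts}P_{U|X}(U_v|t)\,\mathcal P_t(\mathbf d(v))$$
is larger.
5. **Restoration.** Decode each block by Lemma 4.8. As $\chi$, use the state its residual qubits would have if all provisional labels were correct.
6. **Final test.** If $O_v=\{s,t\}$ with $\tilde X_v=s\ne t$, measure the projector onto $\phi_{st}$. Output $s$ if it accepts and $t$ otherwise. For singleton lists, output $\tilde X_v$.

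For $\kappa=0$, omit Steps 2, 5, and 6 and output $\tilde X^n$. For $\kappa\ge1$, store all $n$ residual qubits directly.

### 4.4 Proof of Sufficiency

*Proof of Theorem 4.3.* Each vertex is a seed independently with probability $\gamma$, whatever its label. With high probability there are $(1+o(1))\gamma p_rn$ seeds of each label $r$. A non-seed of label $t$ then has a binomial number of seed neighbors of label $r$, with mean $(\mu_{tr}+o(1))\gamma\log n\to\infty$. The vectors $\boldsymbol\mu_s$ are distinct, so Chebyshev's inequality shows that $\sigma(v)\ne X_v$ with probability $o(1)$. By Markov's inequality, $\sigma$ makes $o(n)$ errors with high probability.

Condition on the labels, the seed set, and the edges touching seeds. We may assume that the communities have sizes $(p_r+o(1))n$, and that there are $o(n)$ seeds and $o(n)$ errors of $\sigma$.

For a non-seed $v$ of label $t$, the variables $O_v,U_v,d_1(v),\dots,d_k(v)$ are now independent. Each $d_r(v)$ is a sum of independent Bernoulli variables with total mean $(\mu_{tr}+o(1))\log n$. Such a sum satisfies $\mathbb Ez^{d_r}\le\exp((z-1)\mathbb Ed_r)$ for $z>0$. Therefore, uniformly in $\lambda\in[0,1]$,

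$$\mathbb E\Big(\frac{\mathcal P_s(\mathbf d(v))}{\mathcal P_t(\mathbf d(v))}\Big)^\lambda=n^{-\lambda\sum_r(\mu_{sr}-\mu_{tr})}\prod_r\mathbb E\Big(\frac{\mu_{sr}}{\mu_{tr}}\Big)^{\lambda d_r(v)}\le n^{-h_{s,t}(\lambda)+o(1)}.$$

For $s\ne t$, the list $\{s,t\}$ has conditional probability $w_{ts}/(1-\gamma)$. Apply Markov's inequality with the best $\lambda$ for each value of $U_v$:

$$\begin{aligned}\mathbb P(\tilde X_v=s)&\le n^{o(1)}\sum_u\min_\lambda\big(w_{st}P_{U|X}(u|s)\big)^\lambda\big(w_{ts}P_{U|X}(u|t)\big)^{1-\lambda}n^{-h_{s,t}(\lambda)}\\&\le n^{\tau_{st}-1-\varepsilon+o(1)}.\end{aligned}\tag{6}$$

The sum is symmetric in $s$ and $t$, and the last step uses the choice of $(\xi,\zeta)$ and Proposition 4.2(1). If $\kappa=0$, then every $\tau_{st}=0$, and a union bound completes the proof.

Let $\kappa>0$, and suppose first that the residual qubits are restored perfectly. Step 6 never changes a correct provisional label. By (4), it fails to correct a wrong one with probability at most $n^{-\tau_{st}}$. By (6), the expected number of final errors is at most $n^{-\varepsilon+o(1)}$. This settles the case $\kappa\ge1$.

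It remains to bound the restoration error for $0<\kappa<1$. By (6) and Markov's inequality, at most $n^{\kappa-\varepsilon/2}$ provisional labels are wrong with high probability. There are $n^{\kappa-o(1)}$ blocks, chosen independently of these labels. So the probability that some block contains more than $L$ wrong labels is at most

$$o(1)+n\cdot n^{-(L+1)(\varepsilon/2-o(1))}=o(1).$$

Condition on all classical variables except those generated inside the sketches. In each block, the input and the reference state are then fixed product states, and with high probability they differ in at most $L$ factors. By Lemma 4.8, the total error in trace distance is at most

$$n\cdot2(n+1)^L\sqrt{n/\Delta}=O(n^{-1/2}).$$

The memory is at most $n^\kappa$ qubits, and every step takes polynomial time. ∎

### 4.5 Converse results

We first prove a bound for independent observations. Its proof separates two cases. If the true string has substantial posterior weight on its neighbors, the memory is too small to single it out. Otherwise, its stored state is close to a combination of its neighbors' states with small coefficients, and no measurement can single it out.

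**Proposition 4.9.** Let $X$ be uniform on $\{0,1\}^N$, with $N\ge3$. The encoder receives $\bigotimes_v\psi_{X_v}$, where $F=|\langle\psi_0,\psi_1\rangle|^2>0$. The decoder receives conditionally independent observations $Z_v\sim\mathsf P_{X_v}$ in a finite set. Suppose that, for some $A,B\ge1$,

$$N\sum_z\min\{a\mathsf P_0(z),b\mathsf P_1(z)\}\ge\min\Big\{A,\frac{Bab}F\Big\}\qquad\text{for all }a,b\in(0,1].\tag{7}$$

Then every strategy with $m$ qubits satisfies, for an absolute constant $C$,

$$\mathbb P(\hat X=X)\le C\Big(\frac{m+\log N}A+\frac{\log^2N}B+\frac1{NF}+\frac1{\log N}\Big).$$

*Proof.* Write $f_y(x)=K_y\psi_x$ and $\mathsf P_x(\mathbf z)=\prod_v\mathsf P_{x_v}(z_v)$. The joint law of $(X,Y,Z)$ is

$$\pi(x,y,\mathbf z)=2^{-N}\mathsf P_x(\mathbf z)\|f_y(x)\|^2.$$

In particular, given $(X,Y)=(x,y)$, the $Z_v$ are still independent with laws $\mathsf P_{x_v}$. On the support of $\pi$, define

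$$r_v=\frac{\|f_y(x^v)\|^2}{\|f_y(x)\|^2},\qquad\Lambda_v=\frac{\mathsf P_{1-x_v}(z_v)}{\mathsf P_{x_v}(z_v)}.$$

Then $\pi(x^v,y,\mathbf z)=r_v\Lambda_v\,\pi(x,y,\mathbf z)$.

**Step 1: two types of pairs $(x,y)$.** We have $\mathbb E[r_v\mid X=x]\le\sum_y\|f_y(x^v)\|^2=1$. At a cost of $1/\log N$ in probability, we restrict to pairs with $\sum_vr_v\le N\log N$.

Fix such a pair. Call $v$ *light* if $r_v\le N^{-2}$. Group the other coordinates by the bit $i=x_v$ and the integer power of two $R$ with $R\le r_v<2R$. There are $O(\log N)$ nonempty classes. For a class $\mathcal C$, put

$$a=\frac{|\mathcal C|}N,\qquad b=\frac{aR}{\log N},\qquad\omega=\sum_z\min\{a\mathsf P_i(z),b\mathsf P_{1-i}(z)\}.$$

Both $a$ and $b$ lie in $(0,1]$. Say that $(x,y)$ has *type I* if some class has $N\omega\ge A$, and *type II* otherwise. The right side of (7) is symmetric in $a,b$, so every class of a type II pair satisfies

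$$\frac{ab}{NF\omega}\le\frac1B.\tag{8}$$

**Step 2: type I pairs.** Call a triple $(x,y,\mathbf z)$ *crowded* if $\sum_v\min\{1,r_v\Lambda_v\}\ge A/2$. Given a type I pair, this is a sum of independent variables in $[0,1]$. For the class witnessing type I, its mean is at least

$$|\mathcal C|\sum_z\min\{\mathsf P_i(z),R\mathsf P_{1-i}(z)\}\ge N\omega\ge A.$$

Its variance is at most its mean. So the triple is crowded with conditional probability at least $1-4/A$.

Fix $(y,\mathbf z)$, and abbreviate $\pi(x)=\pi(x,y,\mathbf z)$. Let $(M_x)$ be the decoder's measurement. The conditional success probability at $x$ is at most $\min\{1,\operatorname{Tr}M_x\}$, and $\sum_x\operatorname{Tr}M_x=2^m$. Hence the crowded strings contribute at most $\pi(S)$ to the success probability, where $S$ consists of the $2^m$ heaviest crowded strings, or all of them if there are fewer.

Let $S^+$ consist of $S$ and its neighbors, so $|S^+|\le2^m(N+1)$. Let $e(\tau)$ be the number of edges spanned by $\{x\in S^+:\pi(x)>\tau\}$. By crowdedness and Lemma 3.2,

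$$\frac A2\pi(S)\le\sum_{x\in S}\sum_v\min\{\pi(x),\pi(x^v)\}\le2\int_0^\infty e(\tau)\,d\tau\le\big(m+\log_2(N+1)\big)\sum_x\pi(x).$$

Summing over $(y,\mathbf z)$ gives

$$\mathbb P(\hat X=X,\text{ type I})\le\frac{4+2m+2\log_2(N+1)}A.\tag{9}$$

**Step 3: approximating the stored state for type II pairs.** Multiply $\psi_1$ by a phase so that $\langle\psi_0,\psi_1\rangle=\sqrt F$. For fixed $x$, the vector $\psi_{x^v}-\sqrt F\psi_x$ is a product whose $v$-th factor is orthogonal to $\psi_{x_v}$ and whose other factors are those of $\psi_x$. These $N$ vectors are mutually orthogonal and have norm at most $1$. Since $\sum_yK_y^*K_y=I$,

$$\sum_y\|e_1\|^2\le\frac1{NF},\qquad\text{where }e_1=f_y(x)-\frac1{N\sqrt F}\sum_vf_y(x^v).\tag{10}$$

We now reweight this sum using the late observations. Fix a type II pair. Set $\theta_v=0$ for light $v$. For $v$ in a class with parameters $(i,a,b,\omega)$, set

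$$\theta_v=\frac{\min\{a\mathsf P_i(Z_v),\,b\mathsf P_{1-i}(Z_v)\}}{\omega\,\mathsf P_i(Z_v)}.$$

Given $(x,y)$, the weights of the non-light coordinates are independent and have mean $1$. They satisfy $\theta_v\le a/\omega$ and $\theta_v\le b\Lambda_v/\omega$. Hence

$$\mathbb E\theta_v^2\le\frac a\omega,\qquad\mathbb E\frac{\theta_v^2}{\Lambda_v}\le\frac b\omega,\tag{11}$$

where $0/0=0$. Write

$$e=f_y(x)-\frac1{N\sqrt F}\sum_v\theta_vf_y(x^v)=e_1+e_2+e_3,$$

where

$$e_2=\frac1{N\sqrt F}\sum_{v\text{ light}}f_y(x^v),\qquad e_3=\frac1{N\sqrt F}\sum_{v\text{ not light}}(1-\theta_v)f_y(x^v).$$

The triangle inequality gives $\|e_2\|^2\le\|f_y(x)\|^2/(N^2F)$. The terms of $e_3$ are independent and centered, and each class has $\sum_{v\in\mathcal C}r_v\le2Nb\log N$. By (11) and (8),

$$\mathbb E\|e_3\|^2\le\|f_y(x)\|^2\sum_{\mathcal C}\frac{2ab\log N}{NF\omega}=\|f_y(x)\|^2\,O\Big(\frac{\log^2N}B\Big).$$

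Combining these estimates with (10), and summing over triples of type II,

$$\sum2^{-N}\mathsf P_x(\mathbf z)\|e\|^2=O\Big(\frac1{NF}+\frac{\log^2N}B\Big).\tag{12}$$

**Step 4: the coefficients are small.** Put $\rho=(N^2F)^{-1}\sum_v\theta_v^2/\Lambda_v$. By (11) and (8),

$$\mathbb E[\rho\mid x,y]\le\sum_{\mathcal C}\frac{ab}{NF\omega}=O\Big(\frac{\log N}B\Big).$$

So type II triples with $\rho>1/\log N$ have total probability $O(\log^2N/B)$. For the remaining type II triples, $0\le M_x\le I$ and Cauchy–Schwarz give

$$\|M_x^{1/2}f_y(x)\|^2\le2\|e\|^2+\frac2{\log N}\sum_v\Lambda_v\|M_x^{1/2}f_y(x^v)\|^2.$$

Multiply by $2^{-N}\mathsf P_x(\mathbf z)$ and sum over these triples. The left side becomes their contribution to the success probability. The first term on the right is controlled by (12).

In the second term, use $\mathsf P_x(\mathbf z)\Lambda_v=\mathsf P_{x^v}(\mathbf z)$ and substitute $x'=x^v$. The result is at most

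$$\frac2{\log N}\sum_{x',y,\mathbf z}2^{-N}\mathsf P_{x'}(\mathbf z)\sum_v\|M_{(x')^v}^{1/2}f_y(x')\|^2\le\frac2{\log N},$$

because $\sum_vM_{(x')^v}\le I$ for each $(y,\mathbf z)$. Together with (9), this proves the proposition. ∎

Next we find independent observations inside the DBM. Revealing most labels is standard (Abbe and Sandon, 2015), and the choice of degree profile below follows Asadi et al. (2026).

**Lemma 4.10.** Fix $\mathcal T\subseteq[k]$ with $|\mathcal T|\ge2$. There is a random variable $\mathcal G$ such that, with probability $1-o(1)$, the following holds conditionally on $\mathcal G$.

1. All labels are known except those of $N=n^{1-o(1)}$ *free* vertices, which are i.i.d. uniform on $\mathcal T$. Every label in $[k]$ occurs among the known ones.
2. The unknown part of $(G_n,U^n)$ consists of observations $Z_v\sim\mathsf P_{X_v}$, one per free vertex, which are independent given the labels.
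3. For distinct $s,t\in\mathcal T$, uniformly in $\xi,\zeta$,
$$\sum_z\min\{n^{-\xi}\mathsf P_s(z),n^{-\zeta}\mathsf P_t(z)\}\ge n^{-J_{s,t}(\xi,\zeta)-o(1)}.$$

*Proof.* Let $H$ consist of the first $\lfloor n/\log^2n\rfloor$ vertices, and let $Q_{\max}$ be the largest entry of $\mathbf Q$. Generate the edges inside $H$ in two steps. First open each pair with probability $Q_{\max}\log n/n$, independently of the labels. Then make an open pair $\{v,v'\}$ an edge with probability $Q_{X_vX_{v'}}/Q_{\max}$.

Call $v\in H$ free if it lies in no open pair, has $X_v\in\mathcal T$, and wins an independent coin toss of probability $(\min_rp_r)/p_{X_v}$. Let $\mathcal G$ consist of the open pairs, the set of free vertices, and the labels, classical files, and mutual edges of all other vertices. Let $Z_v$ consist of $U_v$ and the edges from $v$ to $[n]\setminus H$.

A vertex of $H$ lies in an open pair with probability $O(1/\log n)$. So with high probability $N=\Theta(n/\log^2n)$, and each label $r$ occurs $(p_r+o(1))n$ times outside $H$. The coin makes the free labels uniform on $\mathcal T$. This proves parts 1 and 2.

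Let $\mathsf B_s$ be the law, under label $s$, of the vector counting a free vertex's neighbors in each community. It is a product of binomial laws. Given this vector, the neighborhood is uniform and its law does not depend on $s$. By Stirling's formula, uniformly for $\mathbf c$ in a compact subset of $(0,\infty)^k$,

$$\mathsf B_s(\lfloor\mathbf c\log n\rfloor)=n^{-I_s(\mathbf c)+o(1)},\qquad I_s(\mathbf c)=\sum_r\Big(c_r\log\frac{c_r}{\mu_{sr}}-c_r+\mu_{sr}\Big).$$

Fix a symbol $u$ with positive probability under both $s$ and $t$. Other symbols contribute nothing to $n^{-J_{s,t}}$. Write $n^{-\xi}P_{U|X}(u|s)=n^{-\xi'}$ and $n^{-\zeta}P_{U|X}(u|t)=n^{-\zeta'}$. Let $\lambda$ maximize

$$g(\lambda)=\lambda\xi'+(1-\lambda)\zeta'+h_{s,t}(\lambda)$$

on $[0,1]$, and put $c_r=\mu_{sr}^\lambda\mu_{tr}^{1-\lambda}$. Direct computation gives

$$\xi'+I_s(\mathbf c)=g(\lambda)+(1-\lambda)g'(\lambda),\qquad\zeta'+I_t(\mathbf c)=g(\lambda)-\lambda g'(\lambda).$$

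At a maximizer, including an endpoint, $(1-\lambda)g'(\lambda)\le0\le\lambda g'(\lambda)$. So both quantities are at most $g(\lambda)$. The symbol $u$ together with the profile $\lfloor\mathbf c\log n\rfloor$ therefore contributes at least $n^{-g(\lambda)-o(1)}$ to the sum in part 3. The $o(1)$ term does not depend on $u,\xi,\zeta$. Summing over $u$ finishes the proof. ∎

*Proof of Theorem 4.4.* Write $\alpha=\alpha_{s,t}$. By Proposition 4.2(2), $\alpha\le J_{s,t}(\alpha,0)\le1-\varepsilon$. Hence $F=|\langle\psi_s,\psi_t\rangle|^2=n^{-\alpha}$.

Apply Lemma 4.10 with $\mathcal T=\{s,t\}$, and condition on a value of $\mathcal G$ for which its conclusions hold. The files of the non-free vertices are now fixed, so the encoder restricts to an encoder on the free files. Permute the names in the decoder's output to agree with the known labels, when this is possible. Whenever the original strategy succeeds, the resulting strategy finds all free labels exactly.

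For $a=n^{-\xi}$ and $b=n^{-\zeta}$ in $(0,1]$, Lemma 4.10(3) and Proposition 4.2(3) give

$$N\sum_z\min\{a\mathsf P_s(z),b\mathsf P_t(z)\}\ge n^{1-J_{s,t}(\xi,\zeta)-o(1)}\ge n^{\varepsilon-o(1)}\min\Big\{n^\kappa,\frac{ab}F\Big\}.$$

Thus (7) holds for large $n$ with $A=n^{\kappa+\varepsilon/2}$ and $B=n^{\varepsilon/2}$. Also $NF\ge n^{\varepsilon-o(1)}$ and $m\le n^{\kappa+\varepsilon/4}$. Every term in Proposition 4.9 tends to zero. ∎

We end by showing that Theorem 4.3 needs an assumption on the overlaps.

**Example 4.11 (Incompatible pairs).** Let $k=4$ with a uniform prior and no classical data. Let $Q_{ss}=16$ and $Q_{12}=Q_{34}=9$, and let the entries between $\{1,2\}$ and $\{3,4\}$ equal $1$. The CH-divergence is $1/4$ for the pairs $\{1,2\}$ and $\{3,4\}$, and $13/4$ for the other pairs. Take the states $|0\rangle,|1\rangle,|+\rangle,|-\rangle$. Both hard pairs are orthogonal, so $D^0_{s,t}>1$ for all $s\ne t$. Nevertheless, exact recovery needs $n^{3/4-o(1)}$ qubits.

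To see this, apply Lemma 4.10 with $\mathcal T=[4]$. The laws $\mathsf P_1,\mathsf P_2$ have a common mixture component of weight $n^{-1/4-o(1)}$, and $\mathsf P_3,\mathsf P_4$ have one of the same weight. Reveal which free vertices use these components, and reveal all other labels. With high probability $M=n^{3/4-o(1)}$ vertices remain. Their labels are uniform, and their observations depend only on the string $\beta\in\{0,1\}^M$ of bases, which we give to the decoder.

The rest is the standard bounded-storage estimate (compare Tomamichel et al., 2013). For each record $y$, choose in each product basis $\beta$ a vector $\psi_\beta$ maximizing $\|K_y\psi_\beta\|$. We have $|\langle\psi_\beta,\psi_{\beta'}\rangle|\le2^{-j/2}$ when $\beta,\beta'$ differ in $j$ places. So the Gram matrix of these vectors has norm at most $(1+2^{-1/2})^M$. Each decoding measurement has total trace $2^m$, and $\sum_y\|K_y\|_F^2=2^M$. The success probability is therefore at most

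$$2^m4^{-M}\sum_y\sum_\beta\|K_y\psi_\beta\|^2\le2^m\Big(\frac{1+2^{-1/2}}2\Big)^M,$$

which tends to zero if $m=o(M)$.

## 5 Conclusion

For pure quantum files with overlaps at most $1/k$, we have determined how far the Chernoff–TV threshold can be improved by choosing or postponing the measurement. Joint measurement alone does not improve on the best separate measurement. A memory of $n^\kappa$ qubits relaxes the constraint $\xi+\zeta\le\alpha$ to $\xi+\zeta\le\alpha+\kappa$, while no amount of memory relaxes $\xi,\zeta\le\alpha$.

We have not treated equality at the threshold, mixed states, or encoders that can read the classical files. For pure states with large overlaps the converse remains valid, but Example 4.11 shows that it need not be tight.

## References

- E. Abbe, A. S. Bandeira, and G. Hall (2016). Exact recovery in the stochastic block model. *IEEE Trans. Inf. Theory* 62.
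- E. Abbe and C. Sandon (2015). Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. *FOCS*.
- T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff, and A. Zandieh (2020). Oblivious sketching of high-degree polynomial kernels. *SODA*.
- A. R. Asadi, E. Abbe, and S. Verdú (2017). Compressing data on graphs with clusters. *ISIT*.
- A. R. Asadi, A. Davoodi, R. Javadi, and F. Parvaresh (2026). Exact recovery in the Data Block Model. arXiv:2602.05852.
- M. A. Ballester, S. Wehner, and A. Winter (2008). State discrimination with post-measurement information. *IEEE Trans. Inf. Theory* 54.
- S. Basu, M. Mukherjee, L. Oettershagen, and S. Thejaswi (2026). Query-limited community recovery in stochastic block models. arXiv:2606.02055.
- M. Charikar, K. Chen, and M. Farach-Colton (2002). Finding frequent items in data streams. *ICALP*.
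- A. Chefles and S. M. Barnett (1998). Quantum state separation, unambiguous discrimination and exact cloning. *J. Phys. A* 31.
- I. Damgård, S. Fehr, L. Salvail, and C. Schaffner (2005). Cryptography in the bounded quantum-storage model. *FOCS*.
- M. Dreveton, F. S. Fernandes, and D. R. Figueiredo (2023). Exact recovery and Bregman hard clustering of node-attributed stochastic block model. arXiv:2310.19854.
- A. Gadde, E. En Gad, S. Avestimehr, and A. Ortega (2016). Active learning for community detection in stochastic block models. arXiv:1605.02372.
- L. H. Harper (1964). Optimal assignments of numbers to vertices. *J. SIAM* 12.
- S. Hart (1976). A note on the edges of the $n$-cube. *Discrete Math.* 14.
- P. Hayden and G. Penington (2020). Approximate quantum error correction revisited: Introducing the alpha-bit. *Commun. Math. Phys.* 374.
- C. W. Helstrom (1976). *Quantum Detection and Estimation Theory*. Academic Press.
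- R. S. Kennedy (1973). A near-optimum receiver for the binary coherent state quantum channel. *MIT RLE Quarterly Progress Report* 108.
- E. Mossel, J. Neeman, and A. Sly (2016). Consistency thresholds for the planted bisection model. *Electron. J. Probab.* 21.
- G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.
- H. Saad and A. Nosratinia (2018). Community detection with side information: Exact recovery under the stochastic block model. arXiv:1805.08901.
- P. Sen (2018). A quantum Johnson–Lindenstrauss lemma via unitary $t$-designs. arXiv preprint.
- M. Tomamichel, S. Fehr, J. Kaniewski, and S. Wehner (2013). A monogamy-of-entanglement game with applications to device-independent quantum cryptography. *New J. Phys.* 15.
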